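# Dimension Reduction in the Hamming Cube with O(d + poly(k)) XOR Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data are often stored as long bit strings and compared by Hamming distance. Kushilevitz, Ostrovsky and Rabani showed that a random linear map over GF(2) can shorten $d$-bit strings to $k=O(\varepsilon^{-2}\log(1/\delta))$ bits. A distance near a chosen scale can then be read from the Hamming distance of the images, with relative error $O(\varepsilon)$ and failure probability $\delta$. Applying their matrix takes up to order $dk$ operations.

We obtain the same guarantee, at every scale, from circuits with $O(d+\varepsilon^{-C}\log^{2+\gamma}(1/\delta))$ XOR gates. Here $\gamma>0$ is arbitrary and the constants depend only on $\gamma$. A second construction uses $O(\varepsilon^{-5}d)$ gates for every $\delta$. Cancellation is essential: for suitable polynomially small $\varepsilon$ and $\delta$, there is a scale at which $O(d)$ gates suffice but cancellation-free circuits need $d^{1+\Omega(1)}$. Our main tool also gives linear-size encoding circuits for Reed–Muller codes of length $2^m$ and order at most $\beta m$, for every fixed $\beta<1/2$.

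## 1. INTRODUCTION

Dimension reduction replaces long vectors by short ones with roughly the same geometry. Later computations become cheaper, but every vector must first pass through the reduction, and this step can dominate the cost. For Euclidean data, the Fast Johnson–Lindenstrauss Transform (FJLT) of Ailon and Chazelle [1, 2] brought the cost from $O(dk)$ down to $O(d\log d+\mathrm{poly}(k))$.

In their account of that work [1, Section 3.1], they explain that the idea came from a discrete problem. They had used algebraic structure to speed up nearest neighbor searching in the Hamming cube, and this suggested that a faster Euclidean map might exist. The account ends by asking how small a linear circuit for dimension reduction can be.

We ask this question in the discrete setting. For target dimension up to a small power of $d$, we show that $O(d)$ gates suffice, so even the logarithmic overhead of a Fourier transform can be avoided.

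### 1.1. A short history of the discrete problem

Write $\mathbb F=GF(2)$, and let $|x|$ be the Hamming weight of $x$. Our parameters are:

- $d$, the length of the input;
- $k$, the length of the output;
- $r>0$, the scale of the distances of interest;
- $\varepsilon,\delta\in(0,1/2)$, the error and the failure probability;
- $\lambda=\ln(4/\delta)$, which is $O(\log n)$ when all pairs among $n$ points are to be handled.

For $y\in\mathbb F^k$, let $\mathrm{bias}(y)=1-2|y|/k$, the average of $(-1)^{y_i}$. An **$(r,\varepsilon,\delta)$-reduction** is a random matrix $\Phi\in\mathbb F^{k\times d}$ such that, for every $x\in\mathbb F^d$,

$$\Pr\big[\,|\mathrm{bias}(\Phi x)-e^{-|x|/r}|>\varepsilon\,\big]\le\delta. \tag{1}$$

By linearity, the distance between two images is then close to a fixed increasing function of the original distance. Distances of order $r$ are determined up to a factor $1\pm O(\varepsilon)$.

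The construction of Kushilevitz, Ostrovsky and Rabani [12], which we call KOR, uses independent rows. A **test at scale $r$** is a vector $g$ of independent bits, each equal to 1 with probability

$$p_r=(1-e^{-1/r})/2\le 1/(2r).$$

It satisfies $\mathbf E(-1)^{g\cdot x}=e^{-|x|/r}$, so $O(\varepsilon^{-2}\lambda)$ independent tests form a reduction.

We measure cost by the number of two-input XOR gates. Each output is a gate, an input, or the constant zero. Writing the outputs down takes $k$ further steps. KOR costs $O(dk/r)$ gates in expectation, which is linear for $r\ge k$. At smaller scales, general methods for Boolean matrices save only a logarithmic factor [11]. Table lookup can be fast, but its storage is exponential in the length of the blocks looked up.

The opposite extreme is also understood. As $r\to0$, condition (1) says that nonzero inputs should have balanced images. Linear-size circuits for this follow from work of Ishai et al. [10] and of Druk and Ishai [5], which builds on linear-size codes [8, 14].

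Between the extremes, the columns must have relative weight about $p_r$ and must overlap about as little as random sets do. Codes with large minimum distance do not have such columns. We know of no earlier linear-size construction covering these scales.

For comparison, Ailon and Liberty [3] obtained Euclidean reductions in time $O(d\log k)$ for $k\le d^{1/2-\gamma}$. Fandina, Høgsgaard and Larsen [7] give lower bounds for a restricted class of Euclidean circuits.

### 1.2. Computing many hash tables at once

Index the coordinates of $x$ by the points of $\mathbb F^m$. Hash these points into buckets, and record the parity of $x$ in each bucket. For sparse $x$, the number of odd buckets is usually close to $|x|$. A tiny failure probability requires many hash functions, and each seems to need its own pass over $x$.

Two observations remove this cost. First, in characteristic two, each bucket of a *linear* hash function with $D$ output bits has an indicator polynomial of degree at most $D$. All such hash tables are therefore determined by the *moments*

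$$\mu_S(x)=\sum_{z\in\mathbb F^m}x(z)\prod_{j\in S}z_j,\qquad |S|\le D.$$

Second, these moments can be computed with $O(2^m)$ gates if $D\le\beta m$ for a fixed $\beta<1/2$. Cut $x$ into slices and halve each slice by summing it along one axis, using different axes for different slices. A moment of a slice is lost only if it involves that slice's axis. Each low-order moment is thus lost for fewer than half of the slices, and a few checksum slices restore it, as in an erasure code. The halved slices and the checksums together are smaller than $x$ by a constant factor, so we can recurse.

Sharing work among copies of a problem through checksums goes back to Uhlig [15]. We were also prompted by the recent discovery that axis-by-axis evaluation of a tensor power can be beaten over the complex numbers [13]. We use no result from either paper.

## 2. THE DETAILS OF THE TRANSFORM

We describe $\Phi$ in terms of two fixed matrices, prove that it is accurate, and then build the two matrices.

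### 2.1. Assembling Φ

The first matrix is accurate on all inputs at once, but its cost depends on $\varepsilon$.

**Lemma 1.** *For all $d\ge1$, $r>0$ and $\varepsilon\in(0,1/2)$, there is a matrix $E(d,r,\varepsilon)$ with $d$ columns and $O(\varepsilon^{-2}d)$ rows, computable with $O(\varepsilon^{-5}d)$ gates, such that*
$$|\mathrm{bias}(Ex)-e^{-|x|/r}|\le\varepsilon\quad\text{for every }x.$$

The second matrix shortens sparse vectors and multiplies their weights by an almost exact constant.

**Lemma 2.** *For every $\alpha\in(0,1/2)$ there are $c,C_0>0$ with the following property. For every $d$ there are integers $N\in[2d,C_0d]$ and $q\ge 1$, and a matrix $B$ with $N$ columns and at most $\sqrt N$ rows, computable with $C_0N$ gates, such that*
$$(1-C_0N^{-c})\,q|x|\le|Bx|\le q|x|\quad\text{whenever }|x|\le N^\alpha.$$

Set $k=\lceil8\varepsilon^{-2}\lambda\rceil$. At scales $r<k$, our main transform is

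$$\Phi=P\,E\,B\,\Pi.$$

- $\Pi$ places the $d$ input bits in distinct uniformly random positions among $N$, and puts zeros elsewhere.
- $B$ is the matrix of Lemma 2.
- $E$ is the matrix of Lemma 1 for the output length of $B$, scale $qr$ and error $\varepsilon/4$.
- $P$ samples $k$ coordinates independently and uniformly.

Only $\Pi$ and $P$ are random, and neither uses any gates.

**Theorem 1.** *Let $d\ge1$, $r>0$, $\varepsilon,\delta\in(0,1/2)$ and $k=\lceil8\varepsilon^{-2}\lambda\rceil$.*

*(a) For every $\gamma>0$, there is an $(r,\varepsilon,\delta)$-reduction with $k$ rows, all of whose matrices are computable with*
$$O\big(d+\varepsilon^{-C}\lambda^{2+\gamma}\big)$$
*gates. Both $C$ and the implied constant depend only on $\gamma$.*

*(b) There is also such a reduction, all of whose matrices are computable with $O(\varepsilon^{-5}d)$ gates. The implied constant is absolute.*

*Remark.* The theorem concerns circuit size. Some fixed ingredients are obtained by the probabilistic method, and we make no claim about the time needed to find them.

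### 2.2. Why Φ is accurate

We use three standard inequalities throughout.

- **Hoeffding's bound.** An average of $K$ independent signs differs from its mean by more than $t$ with probability at most $2e^{-Kt^2/2}$.
- **Chernoff's bound.** A sum of independent 0/1 variables with mean at most $\mu$ reaches $t$ with probability at most $(e\mu/t)^t$.
- For $0\le\eta\le1/2$, $u\ge0$ and $(1-\eta)u\le v\le u$,
$$0\le e^{-v}-e^{-u}\le\eta u\,e^{-u/2}\le\eta. \tag{2}$$

**Proof of Theorem 1.** Sampling by $P$ changes the bias of a fixed vector by more than $\varepsilon/2$ with probability at most $2e^{-k\varepsilon^2/8}\le\delta/2$. Part (b) follows by taking $\Phi=P\,E(d,r,\varepsilon/2)$.

For part (a), append zero coordinates so that $d\ge C\varepsilon^{-C}\lambda^{2+\gamma}$, where $C$ is large in terms of $\gamma$. It now suffices to use $O(d)$ gates.

*Large scales.* If $r\ge k$, take $k$ independent tests at scale $r$. The expected number of ones is at most $d$. If there are more than $6d$, replace the matrix by zero. This happens with probability at most $(e/6)^{6d}\le e^{-d}\le\delta/4$. Together with Hoeffding's bound, this gives (1).

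*Small scales.* Let $r<k$, and use $\Phi=PEB\Pi$ with $\alpha=1/(2+\gamma)$. Put $\eta=C_0N^{-c}$ and $T=\lfloor N^\alpha/2\rfloor$. For $C$ large enough,

$$\eta\le\varepsilon/4,\qquad T\ge4k\ln(4/\varepsilon),\qquad N\ge60T,\qquad \varepsilon^{-5}\sqrt N\log_2N\le N. \tag{3}$$

Both $B$ and $E$ then cost $O(N)=O(d)$ gates.

Fix $x$ and put $w=|x|$. We claim that, with probability at least $1-\delta/4$,

$$\big|e^{-|B\Pi x|/(qr)}-e^{-w/r}\big|\le\varepsilon/4. \tag{4}$$

The errors of $E$ and $P$ add $\varepsilon/4$ and $\varepsilon/2$, so this claim implies (1).

If $w\le T$, then (4) holds for every $\Pi$, by Lemma 2 and (2).

Suppose that $w>T$, and call $\Pi$ *bad* if $|B\Pi x|<qT/4$. If $\Pi$ is not bad, both exponentials in (4) are at most $e^{-T/(4r)}\le\varepsilon/4$, so (4) holds.

To bound the probability that $\Pi$ is bad, reveal the images of all but $T$ of the ones of $x$. The remaining images form a uniform $T$-subset $Y$ of a set of at least $N/2$ positions. Fix a bad outcome $Y_0$, if there is one. Since $|Y\triangle Y_0|\le N^\alpha$, every bad $Y$ satisfies

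$$\frac q2\,|Y\triangle Y_0|\le|B(1_Y+1_{Y_0})|<\frac{qT}2.$$

Hence $|Y\cap Y_0|>T/2$. A union bound over the subsets of $Y_0$ bounds the probability of this by

$$2^T(2T/N)^{T/2}\le e^{-T}\le\delta/4.\qquad\square$$

### 2.3. Building E

We need the standard existence result for sparse lossless expanders. We include its proof to fix the parameters.

**Lemma 3.** *For $\tau,\eta\in(0,1/2]$ there is an integer $\Delta=O(\eta^{-1}\log(1/(\tau\eta)))$ with the following property. For every $L$, there is a $\lceil\tau L\rceil\times L$ matrix $G$, with at most $\Delta$ ones per column, such that*
$$(1-\eta)\Delta|x|\le|Gx|\le\Delta|x|\quad\text{whenever }|x|\le W:=\frac{\eta\tau L}{11\Delta}.$$

**Proof.** Choose $\Delta$ so that $u=\eta\Delta/2$ satisfies $u\ge1$ and $2^u\ge120\Delta/(\eta\tau)$. Let each column be the sum of $\Delta$ independent random unit vectors. The upper bound on $|Gx|$ always holds.

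Fix $x$ of weight $w$, where $1\le w\le W$, and expose its $\Delta w$ unit vectors one at a time. Each repeats an earlier one with conditional probability at most $\Delta w/(\tau L)$. If there are fewer than $uw$ repeats, then $|Gx|\ge\Delta w-2uw=(1-\eta)\Delta w$.

The number of repeats is dominated by a binomial variable. It therefore reaches $uw$ with probability at most

$$\Big(\frac{2e\Delta w}{\eta\tau L}\Big)^{uw}\le\Big(\frac w{2W}\Big)^{uw}.$$

There are at most $(eL/w)^w$ vectors of weight $w$. The probability that one of them fails is at most $(2^{-u}eL/W)^w\le4^{-w}$. These probabilities sum to less than one. $\square$

The next proof follows the recursive pattern of linear-size codes [8, 14], in which a shorter instance handles light vectors and a sparse matrix handles heavy ones. Biases of independent bits multiply, and this lets us tune the two parts to a prescribed profile.

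**Proof of Lemma 1.** We use induction on $d$, for all $r$ and $\varepsilon$ together. Apply Lemma 3 with $L=d$, $\tau=1/128$ and $\eta=\varepsilon/8$. Put $\rho=W/\ln(1/\eta)$, so that $d/\rho=O(\varepsilon^{-3})$.

We first define a random row $a$ such that

$$\big|\mathbf E(-1)^{a\cdot x}-e^{-|x|/r}\big|\le\varepsilon/2+\eta\quad\text{for every }x. \tag{5}$$

If $d\le128$ or $r\ge\rho$, let $a$ be a test at scale $r$. It satisfies (5) and has expected weight $O(\varepsilon^{-3})$.

Otherwise define $r'>0$ by $\Delta/r'=1/r-1/\rho$, and let $E'=E(\lceil\tau d\rceil,r',\varepsilon/2)$. Let $a$ be a uniformly random row of $E'G$, plus an independent test at scale $\rho$. With $w=|x|$,

$$\mathbf E(-1)^{a\cdot x}=\mathrm{bias}(E'Gx)\,e^{-w/\rho}.$$

This is within $\varepsilon/2$ of $e^{-|Gx|/r'}e^{-w/\rho}$. The target is $e^{-w/r}=e^{-\Delta w/r'}e^{-w/\rho}$. If $w\le W$, these two products differ by at most $\eta$, by Lemma 3 and (2). If $w>W$, both lie in $[0,\eta]$. This proves (5).

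Now draw $K=\lceil2\eta^{-2}(d+3)\rceil$ independent copies of $a$. By Hoeffding's bound, the empirical bias is within $\eta$ of its mean for all $2^d$ inputs, except with probability at most $2e^{-3}$. By Markov's inequality, the $K$ tests have total weight $O(K\varepsilon^{-3})$ with probability at least $1/2$. Fix an outcome with both properties and use it as $E$. Its error is at most $\varepsilon/2+2\eta\le\varepsilon$.

Apart from $E'$, the circuit uses at most $\Delta d+O(K\varepsilon^{-3})\le C_1\varepsilon^{-5}d$ gates, for an absolute constant $C_1$. In the recursive case $\lceil\tau d\rceil\le d/64$. By induction the total is at most

$$C_1\varepsilon^{-5}d+2C_1(\varepsilon/2)^{-5}\,d/64=2C_1\varepsilon^{-5}d.\qquad\square$$

### 2.4. Building B

We begin with the checksums.

**Lemma 4.** *For $\tau\in(0,1/2]$ there is $C_\tau$ with the following property. Let $L\ge C_\tau$ and $\theta\in[0,1]$, and let $V$ be a set of at most $2^{\theta L}$ nonzero vectors in $\mathbb F^L$. Then there is a matrix $M$, with at most $(\theta+3\tau)L$ rows and at most $C_\tau L$ ones, such that $Mv\ne0$ for all $v\in V$.*

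**Proof.** Start with the matrix $G$ of Lemma 3 for $\eta=1/2$. It handles every nonzero $v$ of weight at most $W=\Omega_\tau(L)$.

Choose $u=u(\tau)>0$ with $1+e^{-u}\le2^{\tau/4}$, and append $\lceil(\theta+\tau)L\rceil$ independent tests at scale $W/u$. Each test vanishes on a given $v$ of weight above $W$ with probability at most $2^{-(1-\tau/4)}$. The probability that all of them vanish on some such $v\in V$ is at most

$$2^{\theta L-(1-\tau/4)(\theta+\tau)L}\le2^{-\tau L/2}<1/2,$$

provided $L>2/\tau$. The tests have $O_\tau(L)$ ones in expectation, so Markov's inequality supplies a successful outcome with $O_\tau(L)$ ones. The number of rows is at most $(\theta+2\tau)L+2\le(\theta+3\tau)L$. $\square$

Let $H$ be the binary entropy function. For $\beta\le1/2$, an $m$-element set has at most $2^{H(\beta)m}$ subsets of size at most $\beta m$. Recall also that the usual axis-by-axis algorithm computes all moments of an array on $\mathbb F^m$ with at most $m2^m$ gates. The inverse map has the same cost.

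**Theorem 2.** *For every $\beta\in(0,1/2)$ and all $D\le\beta m$, the moments $\mu_S(x)$, $|S|\le D$, of an array $x:\mathbb F^m\to\mathbb F$ are computable with $O_\beta(2^m)$ gates.*

**Proof.** We may assume that $m$ is large in terms of $\beta$. Set

$$\tau=(1/2-\beta)/7,\qquad J=\lceil\tau^{-1}\ln m\rceil,$$

and choose $L=2^a$ with $m/\tau\le L<2m/\tau$. These numbers, and $D$, stay fixed throughout the recursion.

Let $\kappa(m')2^{m'}$ be the least number of gates that computes the moments of order at most $D$ of an array on $\mathbb F^{m'}$. Thus $\kappa(m')\le m'$.

Consider $m'\le m$ such that $\ell=m'-a$ is at least $m-J(a+1)$. Then $\ell=m-O_\beta(\log^2m)$, so $D\le(\beta+\tau)\ell$. Fixing the first $a$ variables cuts an array $x$ on $\mathbb F^{m'}$ into slices $x_1,\dots,x_L$ on $\mathbb F^\ell$. Assign to slice $i$ an axis $\sigma(i)\in\{1,\dots,\ell\}$, using each axis at most $\lceil L/\ell\rceil$ times.

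*Folding.* Sum $x_i$ along axis $\sigma(i)$, obtaining an array $x_i'$ in the other $\ell-1$ variables. This takes $L2^{\ell-1}$ gates in total, and

$$\mu_S(x_i')=\mu_S(x_i)\quad\text{if }\sigma(i)\notin S. \tag{6}$$

*Checksums.* For $S\subseteq\{1,\dots,\ell\}$ with $|S|\le D$, let $I_S=\{i:\sigma(i)\in S\}$. Then $|I_S|\le(\beta+\tau)L+\ell$. Let $V$ consist of the nonzero vectors of $\mathbb F^L$ supported in some $I_S$. Since $\ell\le\tau L$,

$$|V|\le2^{\ell}\,2^{(\beta+\tau)L+\ell}\le2^{(\beta+3\tau)L}.$$

Lemma 4 gives a matrix $M$ with at most $(\beta+6\tau)L=(1/2-\tau)L$ rows. Form the arrays $y_j=\sum_iM_{ji}x_i$, using at most $C_\tau L2^\ell$ gates.

*Recursion.* Compute the moments of order at most $D$ of every $x_i'$ and every $y_j$.

*Recovery.* Fix $S$ as above, and let $v=(\mu_S(x_i))_{i\le L}$. By (6), we know the entries of $v$ outside $I_S$. We also know $Mv=(\mu_S(y_j))_j$. No nonzero vector supported in $I_S$ lies in the kernel of $M$. Hence $v$ is a linear function of these at most $2L$ known bits.

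At most $L$ moments of $x$ involve exactly the set $S$ among the last $\ell$ variables, and each is a sum of entries of $v$. So $2L^2$ gates produce all of them. Over all $S$, recovery costs at most $2L^22^{H(\beta+\tau)\ell}$ gates. This is at most $L2^{\ell-1}$ for large $m$, because $L=O_\beta(m)$ and $H(\beta+\tau)<1$.

*Total cost.* Adding the four costs and dividing by $2^{m'}=L2^\ell$ gives

$$\kappa(m')\le C_\tau+1+\tfrac12\,\kappa(\ell-1)+\big(\tfrac12-\tau\big)\kappa(\ell).$$

Let $\kappa_j$ be the maximum of $\kappa(m')$ over $m-j(a+1)\le m'\le m$. For $j<J$ we have shown that $\kappa_j\le C_\tau+1+(1-\tau)\kappa_{j+1}$. Since $\kappa_J\le m$,

$$\kappa(m)\le(C_\tau+1)/\tau+(1-\tau)^Jm\le(C_\tau+1)/\tau+1.\qquad\square$$

Once the moments are known, each hash table is cheap. For a map $A$ defined on $\mathbb F^m$, write $(A_*x)(u)=\sum_{z:Az=u}x(z)$ for its table of bucket parities.

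**Lemma 5.** *Let $A:\mathbb F^m\to\mathbb F^D$ be linear, where $D\le\beta m$ and $\beta<1/2$. Given the moments of $x$ of order at most $D$, the table $A_*x$ is computable with $O(m^22^{H(\beta)m})$ gates.*

**Proof.** Let $D'\le D$ be the rank of $A$. We can write $A$ as an invertible linear map, followed by projection onto the first $D'$ coordinates, followed by an injection. By Gaussian elimination, the invertible map is a product of $O(m^2)$ substitutions $z_i\leftarrow z_i+z_j$ with $i\ne j$.

For one such substitution $U$, the identity $z_j^2=z_j$ gives

$$\mu_S(U_*x)=\begin{cases}\mu_S(x)&\text{if }i\notin S,\\ \mu_S(x)+\mu_{(S\setminus\{i\})\cup\{j\}}(x)&\text{if }i\in S.\end{cases}$$

Each substitution thus costs at most one gate per moment and needs no moment of higher order.

After all the substitutions, the moments with $S\subseteq\{1,\dots,D'\}$ are exactly the moments of the projected array. We recover that array with at most $D2^D\le m2^{H(\beta)m}$ gates. The final injection only relabels entries and inserts zeros. $\square$

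For the hash functions we use the expanders of Guruswami, Umans and Vadhan.

**Fact** ([9, Theorem 3.3]). *Let $q$ be a prime power, let $s,t,h$ be positive integers, and let $Q$ be an irreducible polynomial of degree $s$ over $GF(q)$. For a polynomial $f$ of degree less than $s$, put $f_i=f^{h^i}\bmod Q$ and*
$$A_y(f)=(f_0(y),\dots,f_{t-1}(y)),\qquad y\in GF(q).$$
*For every set $X$ of at most $h^t$ such polynomials, the number of distinct pairs $(y,A_y(f))$ with $f\in X$ is at least $(q-(s-1)(h-1)t)\,|X|$.*

When $q$ and $h$ are powers of two, every $A_y$ is $\mathbb F$-linear, because squaring is additive. This observation is due to Cheraghchi [4].

**Proof of Lemma 2.** Fix $\beta\in(\alpha,1/2)$. Choose an integer $s$ so large that, with $t=\lfloor\beta s\rfloor$,

$$t(s-1)/s^2\ge\alpha,\qquad\beta+1/s\le1/2,\qquad H(\beta)+2/s\le1.$$

Let $m=s^2j$ be the least positive multiple of $s^2$ with $N=2^m\ge2d$. Set $q=2^{sj}$ and $h=2^{(s-1)j}$. Identify the polynomials of degree less than $s$ linearly with $\mathbb F^m$. Each $A_y$ is then a linear map with $D=tsj\le\beta m$ output bits.

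Let $Bx$ be the concatenation of the $q$ tables $(A_y)_*x$. The matrix $B$ has $q^{t+1}\le\sqrt N$ rows and exactly $q$ ones per column. In particular $|Bx|\le q|x|$.

Suppose that $|x|\le N^\alpha$, which is at most $h^t$. By the Fact, the columns in the support of $x$ meet at least $(q-s^2h)|x|$ rows. They contain $q|x|$ ones, so at least $(q-2s^2h)|x|$ rows are met exactly once. Since $h/q=N^{-1/s^2}$,

$$|Bx|\ge\big(1-2s^2N^{-1/s^2}\big)\,q|x|.$$

To compute $Bx$, apply Theorem 2 once and Lemma 5 once for each $y$. As $q=N^{1/s}$, the number of gates is

$$O_\beta(N)+O\big(m^2N^{H(\beta)+1/s}\big)=O_\alpha(N).\qquad\square$$

This completes the proof of Theorem 1.

## 3. APPLICATIONS

### 3.1. All scales in one circuit

When the relevant distance is not known in advance, one needs reductions at all the scales $r=1,2,4,\dots,2^{\lceil\log_2d\rceil}$.

**Corollary 1.** *Reductions at all these scales, each as in Theorem 1(a), can be computed together with $O_\gamma(d+\varepsilon^{-C}\lambda^{2+\gamma})$ gates.*

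**Proof.** Pad the input as before. The scales $r\ge k$ use at most $\sum_r dk/(2r)\le d$ ones in expectation, so the truncation at $6d$ ones can be applied to them jointly. The scales $r<k$ share the vector $B\Pi x$. There are at most $\log_2N$ of them, and each needs $O(\varepsilon^{-5}\sqrt N)$ further gates. By (3), the total is $O(N)$. $\square$

Suppose that $\varepsilon\le1/20$ and that every scale succeeds on a given $x\ne0$. The scale with $|x|\le r<2|x|$ then shows a bias in $[0.3,0.7]$. Any scale whose bias $b$ lies in that interval gives $r\ln(1/b)=(1\pm O(\varepsilon))|x|$.

### 3.2. Fast encoding

The Reed–Muller code of order $D$ maps the coefficients of a multilinear polynomial of degree at most $D$ to its values on $\mathbb F^m$. The standard recursive encoder uses $O(D2^m)$ gates (see, e.g., [6]). The encoding map is the transpose of the moment map in Theorem 2. By the transposition principle [11], transposing a circuit adds at most the number of its inputs and outputs to its size.

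**Corollary 2.** *For every fixed $\beta<1/2$, binary Reed–Muller codes of length $2^m$ and order at most $\beta m$ have encoding circuits with $O(2^m)$ gates.*

Lemma 1 can also be read as a statement about codes. For fixed $\varepsilon$ and any $r$, it gives a linear-size encoder of length $O(\varepsilon^{-2}d)$ under which *every* two messages at distance $w$ have relative distance $(1-e^{-w/r}\pm\varepsilon)/2$. Linear-size balanced codes, as in [5], are the limiting case $r\to0$.

## 4. BEYOND THE TRANSFORM

The term $d$ in Theorem 1 cannot be improved in general. If $r\le1/(4\varepsilon)$, condition (1) forces each column to be nonzero with probability at least $1/2$. Some matrix of the reduction then depends on at least $d/2$ inputs, and needs at least $d/4-k/2$ gates.

Could a sparse matrix, or the reuse of partial sums, do as well as our circuits? Both are *cancellation-free*: the two operands of each gate are sums of disjoint sets of inputs. A rectangle argument of the usual kind [11] rules out all such circuits.

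**Theorem 3.** *Let $256/d^2\le\varepsilon\le1/16$, $\delta\le d^{-2}$ and $r=\varepsilon^{-1/2}$. With probability at least $1/4$, an $(r,\varepsilon,\delta)$-reduction with any number $k$ of rows produces a matrix whose cancellation-free circuits all have at least $d/(32\sqrt\varepsilon)$ gates.*

**Proof.** There are at most $3d^2/4$ vectors of weight one or two. With probability at least $1/4$, the matrix is accurate on all of them. Fix such a matrix, and put $p=p_r\in[\sqrt\varepsilon/4,\sqrt\varepsilon/2]$.

Each column has weight $(p\pm\varepsilon/2)k$, which is at least $\sqrt\varepsilon\,k/8$. The sum of two distinct columns has weight at least $(2p(1-p)-\varepsilon/2)k$. Two columns therefore share at most $(p^2+3\varepsilon/4)k\le\varepsilon k$ ones.

Consider a cancellation-free circuit with $g$ gates. Rows consisting of a single input account for at most $k$ ones. Every other one in column $i$ reaches its row through a gate that has $x_i$ as an operand. That gate also contains a second variable, and so does every output depending on it. It therefore serves at most $\varepsilon k$ rows. There are $2g$ operands in all, so

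$$2g\varepsilon k+k\ge d\sqrt\varepsilon\,k/8.$$

Since $d\sqrt\varepsilon\ge16$, this gives $g\ge d/(32\sqrt\varepsilon)$. $\square$

Take $\delta=d^{-2}$ and $\varepsilon=d^{-c}$ for a sufficiently small constant $c>0$. At scale $\varepsilon^{-1/2}$, cancellation-free circuits need $\Omega(d^{1+c/2})$ gates, while Theorem 1 uses $O(d)$.

Theorem 1 gives linear size in two ranges. The first has fixed $\varepsilon$ and arbitrary $\delta$. The second has $\log(1/\delta)\le d^{1/2-\gamma}$ and $\varepsilon\ge d^{-c(\gamma)}$, for any fixed $\gamma>0$. We do not know whether $O(d+k)$ gates, with an absolute constant, suffice for all parameters. Our method stops at the square root because the moments of order up to $m/2$ already make up half of the array.
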